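# A Sharp Limit on Grouping-Based Spectrum Allocation for Lightly Loaded Multipath Massive MIMO

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dou et al. allocate subcarriers in massive multiple-input multiple-output (MIMO) by clustering the scheduled users into $U$ groups of size $F$ and placing one user from each group on each subcarrier. We determine how much any clustering can gain when users are drawn from their groups at random. We assume a uniform linear array of $M$ antennas, independent path directions with a bounded density, equal mean power on the paths of each user, and minimum mean square error (MMSE) reception with known channels at a fixed signal-to-noise ratio (SNR) after array gain. For $1\ll U\ll M$ and $UF\gg M\ln M$, we find the exact fraction of the rate loss of random allocation that the best grouping recovers. For equal-power users with $L$ paths and uniform spatial frequencies, it is $1/(2L-1)$ at every fixed SNR. A MinHash sorting rule attains the optimum. In contrast, an allocation that does not use groups recovers asymptotically all of the loss.

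**Keywords:** massive MIMO; spectrum allocation; user grouping; lower bound; MinHash

## 1. Introduction

A massive MIMO base station serves several users on each subcarrier, and users with nearby propagation paths interfere. Path directions change slowly, so such users can be kept apart using statistical channel state information (CSI) alone. Dou et al. [1] first schedule $UF$ users with a bandit algorithm. They then form $U$ groups by balanced K-means on the covariances and take one user from every group for each subcarrier.

Covariance-based grouping is also the basis of joint spatial division and multiplexing [2], where groups with orthogonal eigenspaces decouple exactly. Adhikary and Caire studied grouping algorithms and random scheduling within groups [3]. Adhikary et al. gave greedy graph algorithms for overlapping millimeter wave spectra [4], and Maatouk et al. clustered a similarity graph [5]. Hajri et al. proved a related grouping problem NP-hard [6]. Li et al. analyzed interference in ray-based channels and its control by angular separation [7]. We know of no earlier result that determines the performance of the best grouping of multipath users.

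Our optimal rule is a form of Broder's MinHash [8]. Bavarian et al. proved MinHash optimal for correlated sampling, where each party must output an element of its own set [9]. A grouping has no such constraint. Its members need not share a direction, and it may depend on the whole user population. The main new step, Lemma 2, shows that this freedom is asymptotically worthless when there are many groups.

This paper proves three results for the model of Section 2, with $U\ll M$, $UF\gg M\ln M$ and random draws from the groups.

- When $U\to\infty$, Theorem 1 gives the exact leading term of the MMSE rate loss of the best grouping, for users with different powers and path counts.
- For equal-power users with $L$ paths and uniform directions, the recovered fraction is then $1/(2L-1)$. Theorem 2 bounds it asymptotically by $1/L$ for every $U\ge2$, including fixed $U$.
- If a fixed share of the users have several paths, the best grouping in Theorem 1 loses order $U/M$ per user. Proposition 1 achieves $O((U/M)^2)$ without groups.

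To see where $2L-1$ comes from, consider two users that collide in one direction. Together they occupy $2L-1$ directions. MinHash puts them in the same group when the shared direction is the last of these in a fixed order.

## 2. Preliminaries

### 2.1. System Model

A path at angle $\theta$ has *direction* $u=\frac12\cos\theta$ on the circle $\mathbb T=\mathbb R/\mathbb Z$, and steering vector $\mathbf a(u)=M^{-1/2}(e^{-2\pi\mathrm i mu})_{m=0}^{M-1}$. Put $\kappa(x)=|\mathbf a(0)^H\mathbf a(x)|^2$ and $S(y)=\sin^2(\pi y)/(\pi y)^2$. Then

$$\kappa(x)\le\min\{1,(2M|x|)^{-2}\},\qquad \int_{\mathbb T}\kappa=\frac1M,\qquad \kappa(y/M)\to S(y)\ \text{locally uniformly}.\tag{1}$$

There are $n=UF$ scheduled users. As in Equation (3) of [1], the channel of user $k$ on any subcarrier is

$$\mathbf h_k=\sum_{i=1}^{L_k}\rho_{ki}\,\mathbf a(u_{ki}),\qquad \rho_{ki}\sim\mathcal{CN}(0,s_k),$$

and the noise has unit variance. All gains and directions are independent. The directions have a fixed bounded density $p$. The values $1\le L_k\le\bar L$ and $s_k\in[s_-,s_+]\subset(0,\infty)$ are arbitrary and nonrandom. This covers users selected by mean energy $L_ks_k$, which is the ranking that the first stage of [1] aims to learn.

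Suppose user $k$ shares a subcarrier with a set $J$ of other users. Under MMSE reception with known channels, its rate loss is

$$\ell(k,J)=\mathbb E_\rho\Big[\ln(1+\|\mathbf h_k\|^2)-\ln\Big(1+\mathbf h_k^H\big(\mathbf I+\textstyle\sum_{j\in J}\mathbf h_j\mathbf h_j^H\big)^{-1}\mathbf h_k\Big)\Big].$$

The *loss of an allocation* is the average of this quantity over the users. Minimizing it is the same as maximizing spectral efficiency.

Throughout, we take limits with

$$M\to\infty,\qquad 2\le U=o(M),\qquad n/(M\ln M)\to\infty.\tag{2}$$

Constants $c,C>0$ depend only on $\bar L$, $s_\pm$ and $p$. An event is *overwhelming* if it fails with probability $o(M^{-a})$ for every $a$. All losses and pair terms below are bounded, so such failures do not affect our expectations.

### 2.2. The Description of Grouping-Based Allocation

A *grouping* $\mathcal G=(G_1,\dots,G_U)$ partitions the users into $U$ sets of size $F$. It may depend on all directions and powers. Each group is ordered uniformly at random, independently of the others, and subcarrier $f$ receives the $f$-th user of every group. Let $\Lambda(\mathcal G)$ be the loss averaged over these orders.

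Algorithm 2 of [1] does not say which member of a group is picked, and random picking is how we model this. A lower bound on $\Lambda(\mathcal G)$ also holds for the worst pick. It does not apply to picks optimized using the covariances, since every allocation arises from some grouping and some pick.

Let $\Lambda_{\rm rand}$ be the mean loss of a uniformly random allocation. It equals the average of $\Lambda(\mathcal G)$ over all groupings.

## 3. The Limit of Grouping-Based Spectrum Allocation

### 3.1. The Grouping Problem Formulation

We first express the loss through pairs of paths. Define

$$Z_k=\frac{|\rho_{k1}|^2}{1+\sum_i|\rho_{ki}|^2},\qquad \alpha_{k,r}=\mathbb EZ_k^r,\qquad \psi_{kl}(t)=\sum_{r\ge1}\frac{\alpha_{k,r}\alpha_{l,r}}{r}\,t^r .$$

For $k\ne l$, we have $\psi_{kl}(t)=-\mathbb E\ln(1-tZ_kZ_l)$. Let $\zeta$ be exponential with mean $s_+$, and put $\beta_r=\mathbb E(\zeta/(1+\zeta))^r$. Then $\alpha_{k,r}\le\beta_r\le1$ and $\sum_r\beta_r/r=\mathbb E\ln(1+\zeta)\le s_+$. Hence the functions $\psi_{kl}$ are equicontinuous on $[0,1]$, and $\psi_{kl}(t)\le s_+t$.

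Let $\xi$ have density $p$, and let $p^*$ be the nondecreasing quantile function of the random variable $p(\xi)$. Set

$$I_\nu=\int_0^1p^*(t)\,t^{\nu-1}dt,\qquad \omega_{kl}=L_kL_l\int_{\mathbb R}\psi_{kl}(S(y))\,dy,$$

$$\Omega=\frac1{n^2}\sum_{k,l}\omega_{kl}I_1,\qquad \Gamma=\frac1{n^2}\sum_{k,l}\omega_{kl}I_{L_k+L_l-1}.$$

Here $I_1=\int p^2$ and $c\le\Omega\le C$. If $p\equiv1$, then $I_\nu=1/\nu$.

Finally, let $K_{kl}=\sum_{i,j}\psi_{kl}(\kappa(u_{ki}-u_{lj}))$. Let $K$ be its sum over all ordered pairs $k\neq l$, and $K(\mathcal G)$ its sum over those pairs that lie in the same group.

**Lemma 1.** *Under (2),*

$$\mathbb E\max_{\mathcal G}\Big|\Lambda(\mathcal G)-\frac U{n^2}\big(K-K(\mathcal G)\big)\Big|=o\Big(\frac UM\Big).$$

*Moreover, $\mathbb EK=\frac{n^2}M(\Omega+o(1))$ and $\mathbb E\Lambda_{\rm rand}=\frac UM\big((1-\frac1U)\Omega+o(1)\big)$.*

**Proof.** Let $\mathcal E$ be the event that every arc of length $1/M$ contains at most $Cn/M$ path directions. By Chernoff's bound on $M$ disjoint arcs, $\mathcal E$ is overwhelming. Put

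$$\chi_{kl}=\mathbb E_\rho|\mathbf h_k^H\mathbf h_l|^2=s_ks_l\sum_{i,j}\kappa(u_{ki}-u_{lj}).$$

For $\tau\ge1$, let $N_k$ be the set of other users with a path within $\tau/M$ of a path of user $k$. On $\mathcal E$, the bound (1) gives

$$|N_k|\le\frac{C\tau n}M,\qquad\sum_{l\ne k}\chi_{kl}\le\frac{Cn}M,\qquad\sum_{l\notin N_k\cup\{k\}}\chi_{kl}\le\frac{Cn}{\tau M}.\tag{3}$$

*Step 1: reduction to pairs of users.* For $\mathbf P\succ0$, the Woodbury identity gives

$$0\le\mathbf h^H\big(\mathbf P^{-1}-(\mathbf P+\mathbf H\mathbf H^H)^{-1}\big)\mathbf h\le\|\mathbf H^H\mathbf P^{-1}\mathbf h\|^2 .$$

Since $\ln(1+x)$ is 1-Lipschitz for $x\ge0$, taking $\mathbf P=\mathbf I$ yields

$$0\le\ell(k,J)\le\sum_{j\in J}\chi_{kj}.\tag{4}$$

Next take $\mathbf P=\mathbf I+\mathbf h_l\mathbf h_l^H$ with $l\in J$. Then $\mathbf P^{-1}\mathbf h_k=\mathbf h_k-z\mathbf h_l$ with $|z|\le\|\mathbf h_k\|/2$. By independence of the gains,

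$$0\le\ell(k,J)-\ell(k,\{l\})\le C\sum_{j\in J\setminus\{l\}}(\chi_{kj}+\chi_{lj}).$$

If $J\cap N_k$ is empty, use (4). Otherwise, use the last inequality for one $l\in J\cap N_k$, and (4) for the other single-interferer terms. In both cases,

$$\Big|\ell(k,J)-\sum_{l\in J}\ell(k,\{l\})\Big|\le\sum_{j\in J\setminus N_k}\chi_{kj}+C\sum_{l\in J\cap N_k}\ \sum_{j\in J\setminus\{l\}}(\chi_{kj}+\chi_{lj}).$$

Under any grouping, a user from another group shares the subcarrier of $k$ with probability $1/F$. Two given users both share it with probability at most $1/F^2$. By (3), the right side therefore has mean at most $C(U/(\tau M)+\tau U^2/M^2)$ on $\mathcal E$. Choose $\tau=\sqrt{M/U}$. Then, for all $\mathcal G$, the loss $\Lambda(\mathcal G)$ is within $C(U/M)^{3/2}$ of $(U/n^2)\sum\ell(k,\{l\})$, where the sum runs over ordered pairs in different groups.

*Step 2: reduction to pairs of paths.* We show that $X=|\ell(k,\{l\})-K_{kl}|$ has mean $o(1/M)$, uniformly in $k\neq l$. We have

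$$\ell(k,\{l\})=-\mathbb E_\rho\ln\Big(1-\frac{|\mathbf h_k^H\mathbf h_l|^2}{(1+\|\mathbf h_k\|^2)(1+\|\mathbf h_l\|^2)}\Big).$$

This is a function of $(s_k,s_l)$ and the Gram matrix of the $L_k+L_l$ steering vectors. It is continuous by dominated convergence, and hence uniformly continuous on its compact domain. It equals $\psi_{kl}(t)$ if just one pair of paths is correlated, one from each user, with squared correlation $t$.

Write $\kappa_{ij}=\kappa(u_{ki}-u_{lj})$ and fix $\delta>0$. By (4), $X\le C\sum_{i,j}\kappa_{ij}$. So the event that all $\kappa_{ij}\le\delta$ contributes at most $C\int\min\{\kappa,\delta\}\le C\sqrt\delta/M$ to $\mathbb EX$.

Each event $\{\kappa_{ij}>\delta\}$ has probability at most $C/(M\sqrt\delta)$. Given $u_{ki}$ and $u_{lj}$, every other pair of paths has mean squared correlation at most $C/M$. By uniform continuity, the conditional mean of $X$ tends to zero uniformly. Thus $\limsup M\,\mathbb EX\le C\sqrt\delta$, and $\delta$ was arbitrary. This proves the first claim.

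*Step 3: means.* The difference of two directions has a bounded continuous density, whose value at $0$ is $I_1$. By (1) and dominated convergence, $\mathbb EK_{kl}=(\omega_{kl}I_1+o(1))/M$. This gives $\mathbb EK$. A random grouping puts two users together with probability $(F-1)/(n-1)=1/U+o(1)$, which gives $\mathbb E\Lambda_{\rm rand}$. $\square$

### 3.2. The MinHash Grouping Algorithm and Its Optimality

By Lemma 1, the task is to maximize $K(\mathcal G)$. The following rule uses only the directions and their density.

> **Algorithm 1: MinHash grouping**
>
> **Input:** the directions $u_{ki}$ and the density $p$.
>
> 1. Split $\mathbb T$ into $U$ equal arcs.
> 2. Order $\mathbb T$ by listing the arcs in nondecreasing order of probability, and the points of each arc by position.
> 3. Let the *anchor* $u_k^\star$ be the last direction of user $k$ in this order.
> 4. Sort the users by anchor and cut the list into $U$ blocks of size $F$.
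>
> **Output:** the grouping $\mathcal G^\star$ formed by the blocks.

For uniform $p$, this can be done by sorting the users by their largest $\cos\theta$.

**Theorem 1.** *In the model of Section 2, assume (2) and $U\to\infty$. Then $\mathbb E\Lambda_{\rm rand}=\frac UM(\Omega+o(1))$, and*

$$\mathbb E\min_{\mathcal G}\Lambda(\mathcal G)=\frac UM\big(\Omega-\Gamma+o(1)\big),\qquad \mathbb E\Lambda(\mathcal G^\star)=\frac UM\big(\Omega-\Gamma+o(1)\big).$$

*Thus the best grouping recovers the fraction $\eta=\Gamma/\Omega$ of the loss, up to $o(1)$. If $p\equiv1$ and all $L_k=L$, then $\eta=1/(2L-1)$, whatever the powers $s_k$.*

The lower bound rests on an inequality for all partitions of the users. Fix an integer $N\ge1$ and split $\mathbb T$ into $B=NM$ equal cells. Let $b_{ki}$ be the cell of $u_{ki}$. For nonrandom weights $\alpha_k\in[0,1]$, define

$$m_g(b)=\sum_{k\in G_g}\alpha_k\,\#\{i:b_{ki}=b\},\qquad Q(\mathcal G)=\sum_{g=1}^U\|m_g\|^2,$$

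$$\gamma(t)=\frac1n\sum_k\alpha_kL_kt^{L_k-1},\qquad\Theta=\int_0^1p^*(t)\gamma(t)^2dt .$$

**Lemma 2.** *Fix $N$ and $\varepsilon\in(0,1]$, and let $M\to\infty$ with $n/(M\ln M)\to\infty$. With overwhelming probability, every grouping satisfies*

$$Q(\mathcal G)\le\frac{n^2}B\big(\Theta+C\sqrt\varepsilon+CU^{-1/2}\big).$$

**Proof.** Let $\pi$ be the vector of cell probabilities, so that $\pi_b\le C/B$. We first establish two events that do not involve the grouping.

*Step 1: one path per user.* We claim that, with overwhelming probability, every nonnegative function $w$ on the cells satisfies

$$\sum_k\alpha_k\max_iw(b_{ki})\le(\sqrt\Theta+\varepsilon)\frac{n\|w\|}{\sqrt B}.\tag{5}$$

The bound on the mean adapts the classical argument for expected maxima [10], with a rearrangement as in [9]. Regard $w$ as a step function on $\mathbb T$, so that $\int w^2=\|w\|^2/B$. Order the cells by nondecreasing $w$, and the points of a cell by position. Let $\Phi(u)$ be the probability that $\xi$ precedes $u$. Then $\Phi(\xi)$ is uniform on $[0,1]$. The mean of the left side of (5) is

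$$n\int_{\mathbb T}w\,\gamma(\Phi)\,p\le\frac{n\|w\|}{\sqrt B}\Big(\mathbb E\big[p(\xi)\gamma(\Phi(\xi))^2\big]\Big)^{1/2}\le\frac{n\|w\|}{\sqrt B}\sqrt\Theta .$$

The first inequality is Cauchy–Schwarz. The second is the Hardy–Littlewood rearrangement inequality, since $\gamma^2$ is nondecreasing.

For a nonempty set $W$ of cells, let $Y_W=\sum_k\alpha_k\mathbf 1\{b_{ki}\in W\text{ for some }i\}$. Its variance is at most $Cn|W|/B$. Bernstein's inequality gives

$$\Pr\big(Y_W-\mathbb EY_W>\varepsilon n|W|/B\big)\le e^{-c\varepsilon^2n|W|/B}.$$

There are at most $B^s$ sets of size $s$, and $n/B\gg\ln B$. So, with overwhelming probability, none of these deviations occurs. Integrating over the level sets $W=\{w>t\}$ shows that the left side of (5) exceeds its mean by at most $\varepsilon(n/B)\sum_bw(b)\le\varepsilon n\|w\|/\sqrt B$. This proves (5).

*Step 2: two paths per user.* Let $\mathbf A_k=\sum_{i\ne j}\mathbf e_{b_{ki}}\mathbf e_{b_{kj}}^T$ and $\mathbf A=\sum_k\mathbf A_k$. Then $\mathbb E\mathbf A=\sum_kL_k(L_k-1)\pi\pi^T$.

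We use the matrix Bernstein inequality [11]. For independent centered symmetric $B\times B$ matrices $\mathbf X_k$ with $\|\mathbf X_k\|\le a$ and $\|\sum_k\mathbb E\mathbf X_k^2\|\le v$, it states that

$$\Pr\Big(\Big\|\sum_k\mathbf X_k\Big\|\ge t\Big)\le2B\exp\Big(-\frac{t^2}{2v+2at/3}\Big).$$

Take $\mathbf X_k=\mathbf A_k-\mathbb E\mathbf A_k$, so that $a=2\bar L^2$ suffices. We have $\mathbb E\mathbf X_k^2\preceq\mathbb E\mathbf A_k^2$. The latter matrix has nonnegative entries, and its row $b$ sums to at most $\bar L^4\pi_b$. Thus we may take $v=Cn/B$, and with overwhelming probability

$$\|\mathbf A-\mathbb E\mathbf A\|\le\varepsilon n/B.\tag{6}$$

*Step 3: an arbitrary grouping.* Assume (5) and (6), and fix any $\mathcal G$. By definition,

$$Q=\sum_g\sum_{k\in G_g}\alpha_k\sum_im_g(b_{ki}).$$

Put $w(b)=\max_gm_g(b)$, so that $\|w\|^2\le Q$. For $k\in G_g$, write $x_i=m_g(b_{ki})$ and $D_k=\sum_ix_i-\max_ix_i$. Since $\max_ix_i\le\max_iw(b_{ki})$, inequality (5) gives

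$$Q\le(\sqrt\Theta+\varepsilon)\frac n{\sqrt B}\sqrt Q+\sum_kD_k.\tag{7}$$

For every $j$, we have $D_k\le\sum_{i\ne j}x_i$. Therefore

$$D_k^2\le D_k\sum_jx_j\le\sum_{i\ne j}x_ix_j=m_g^T\mathbf A_km_g .$$

Also $\pi^Tm_g\le CF/B$, because a group has only $F$ users. All the terms $m_g^T\mathbf A_km_g$ are nonnegative, so Cauchy–Schwarz and (6) give

$$\sum_{k\in G_g}D_k\le\sqrt{F\,m_g^T\mathbf Am_g}\le\frac{CF^{3/2}n^{1/2}}B+\sqrt{\frac{\varepsilon nF}B}\,\|m_g\| .$$

Sum over $g$, using $\sum_g\|m_g\|\le\sqrt{UQ}$ and $n=UF$. With $q=BQ/n^2$, inequality (7) becomes

$$q\le(\sqrt\Theta+\varepsilon+\sqrt\varepsilon)\sqrt q+CU^{-1/2}.$$

Now apply $x\sqrt q\le(x^2+q)/2$ and $\Theta\le C$. $\square$

**Proof of Theorem 1.** By Lemma 1, it suffices to prove

$$\mathbb E\max_{\mathcal G}K(\mathcal G)\le\frac{n^2}M(\Gamma+o(1)),\qquad\mathbb EK(\mathcal G^\star)\ge\frac{n^2}M(\Gamma-o(1)).\tag{8}$$

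*No grouping exceeds $\Gamma$.* Expand $\psi_{kl}$ in its power series and fix $R$. Since $\kappa^r\le\kappa$, the terms with $r>R$ contribute at most $C(n^2/M)\sum_{r>R}\beta_r/r$ to $\mathbb EK$. The same bound holds for their contribution to $\mathbb E\max_{\mathcal G}K(\mathcal G)$.

For $r\le R$, let $Q_r$ and $\Theta_r$ correspond to the weights $\alpha_k=\alpha_{k,r}$. For $d\in\mathbb Z/B\mathbb Z$, let $\varphi_r(d)$ be the maximum of $\kappa^r$ within distance $1/B$ of $d/B$. The $r$-th term of $K(\mathcal G)$ is at most

$$\frac1r\sum_g\sum_{b,b'}\varphi_r(b-b')\,m_g(b)m_g(b')\le\frac1r\Big(\sum_d\varphi_r(d)\Big)Q_r(\mathcal G),\tag{9}$$

by $xy\le(x^2+y^2)/2$. By (1) and dominated convergence, as $M\to\infty$,

$$\frac1N\sum_d\varphi_r(d)\to\frac1N\sum_{d\in\mathbb Z}\ \max_{|y-d/N|\le1/N}S(y)^r .$$

The right side tends to $c_r=\int_{\mathbb R}S^r$ as $N\to\infty$. Apply Lemma 2 to (9), recalling that $B=NM$. Let $M\to\infty$, then $\varepsilon\to0$, then $N\to\infty$, and finally $R\to\infty$. The first half of (8) follows, because

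$$\sum_r\frac{c_r}r\Theta_r=\frac1{n^2}\sum_{k,l}L_kL_l\sum_r\frac{c_r\alpha_{k,r}\alpha_{l,r}}r\,I_{L_k+L_l-1}=\Gamma .$$

*Algorithm 1 attains $\Gamma$.* Fix $\tau\ge1$, and call two users *close* if their anchors are within $\tau/M$ of each other. Suppose close users lie in different groups. Then the short arc between their anchors contains either an endpoint of one of the $U$ arcs or the anchor of the last user of a block. There are at most $2U$ such points. On $\mathcal E$, at most $CU(\tau n/M)^2=o(n^2/M)$ close pairs are therefore separated. Keeping only the anchor term of each $K_{kl}$, we obtain

$$\mathbb EK(\mathcal G^\star)\ge\sum_{k\ne l}\int_{|x|\le\tau/M}\psi_{kl}(\kappa(x))\int_{\mathbb T}q_k(u)q_l(u+x)\,du\,dx-o(n^2/M).\tag{10}$$

Here $q_k=L_k\Phi^{L_k-1}p$ is the density of $u_k^\star$, and $\Phi(u)$ is the probability that $\xi$ precedes $u$ in the order of Algorithm 1.

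The function $\Phi$ has total variation at most $U+1$. Hence, uniformly for $|x|\le\tau/M$,

$$\|q_l(\cdot+x)-q_l\|_1\le C\big(\|p(\cdot+x)-p\|_1+U|x|\big)\to0 .$$

So the inner integral in (10) equals $L_kL_l\,\mathbb E[p(\xi)\Phi(\xi)^{L_k+L_l-2}]+o(1)$.

Let $p_U$ be the step function obtained by averaging $p$ over each of the $U$ arcs. Then $\mathbb E|p_U(\xi)-p(\xi)|\le C\|p_U-p\|_1\to0$. By the choice of order, $p_U(\xi)=p_U^*(\Phi(\xi))$ almost surely, where $p_U^*$ is the quantile function of $p_U(\xi)$. Passing to quantile functions does not increase $L^1$ distance, so $\|p_U^*-p^*\|_1\to0$. Thus the inner integral equals $L_kL_lI_{L_k+L_l-1}+o(1)$.

Substitute $x=y/M$ in (10) and use (1). Letting $M\to\infty$ and then $\tau\to\infty$ gives the second half of (8). $\square$

### 3.3. Few Groups, and Allocation without Groups

Theorem 1 needs many groups, while [1] mostly uses $U=4$ or $U=8$. The standard eigenvalue method for graph partitioning [12] gives a weaker bound that holds for every $U$.

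**Theorem 2.** *Assume (2), where $U$ may be fixed. If $p\equiv1$ and all users have the same $L$ and the same $s$, then*

$$\mathbb E\min_{\mathcal G}\Lambda(\mathcal G)\ge\Big(1-\frac1L-o(1)\Big)\mathbb E\Lambda_{\rm rand}.$$

**Proof.** Use the notation of Lemma 2 with all $\alpha_k=1$. Let $\mathbf V$ have columns $\sum_i\mathbf e_{b_{ki}}$, and put $\mathbf d=\mathbf V\mathbf 1$. Then $m_g=\mathbf V\mathbf 1_{G_g}$ and $\mathbf V\mathbf V^T=\mathbf A+\operatorname{diag}(\mathbf d)$. With overwhelming probability, (6) holds and $|d_b-nL/B|\le\varepsilon n/B$ for all $b$.

Let $\Pi$ be the projection orthogonal to the constant vectors. Since $\Pi\,\mathbb E\mathbf A=0$, we get $\|\Pi\mathbf V\|^2\le(L+2\varepsilon)n/B$. Also $\|\Pi\mathbf d\|^2\le\varepsilon^2n^2/B$. The vectors $\mathbf z_g=\mathbf 1_{G_g}-\mathbf 1/U$ sum to zero and satisfy $\sum_g\|\mathbf z_g\|^2=n(1-1/U)$. Hence

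$$Q=\frac{U(FL)^2}B+\sum_g\|\Pi\mathbf V\mathbf z_g\|^2+\frac{\|\Pi\mathbf d\|^2}U\le\frac{n^2L^2}B\Big(\frac1U+\frac{1-1/U}L+3\varepsilon\Big).$$

The weights $\alpha_{k,r}$ do not depend on $k$, so we may use this bound in (9) in place of Lemma 2. Taking the same limits gives

$$\mathbb E\max_{\mathcal G}K(\mathcal G)\le\frac{n^2}M\,\Omega\Big(\frac1U+\frac{1-1/U}L+o(1)\Big).$$

Lemma 1 completes the proof. $\square$

The remaining loss is caused by grouping itself. To show this, we combine angular separation, as in [7], with a classical coloring theorem.

**Proposition 1.** *Under (2), with overwhelming probability there is an allocation with $U$ users on each subcarrier, depending only on the directions, whose loss is at most $C(U/M)^2$.*

**Proof.** Work on $\mathcal E$. Take $\tau=cM/U$, and join $k$ to $l$ when $l\in N_k$. By (3), the maximum degree is less than $F$ if $c$ is small enough. The Hajnal–Szemerédi theorem [13] states that such a graph has a proper $F$-coloring whose class sizes differ by at most one. Each class therefore has exactly $U$ users, and we assign it to one subcarrier.

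On a subcarrier, paths of different users are more than $\tau/M$ apart. Each arc of that length thus contains at most $\bar L$ of the subcarrier's paths. By (1) and (4), every user loses at most $C\sum_{i\ge1}(i\tau)^{-2}\le C(U/M)^2$. $\square$

If a fixed positive share of the users have $L_k\ge2$, then $\Omega-\Gamma\ge c'>0$, because $I_\nu<I_1$ for $\nu>1$. In the regime of Theorem 1, the best grouping is then worse than the best allocation by a factor of order at least $M/U$.

## 4. Numerical Results

Table 1 evaluates the asymptotic formulas. It contains no simulated values.

**Table 1.** Fraction of the loss of random allocation recovered by the best grouping.

| Users | Directions | Groups | Fraction |
|---|---|---|---|
| $L=1,2,3,4$; any powers | $p\equiv1$ | $U\to\infty$ | $1,\ 1/3,\ 1/5,\ 1/7$ |
| $L_k$ equally distributed on $\{1,2,3,4\}$; common $s\to0$ after (2) | $p\equiv1$ | $U\to\infty$ | $19/84$ |
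| Common $L$; any powers | $\theta$ uniform on $[30^\circ,150^\circ]$ | $U\to\infty$ | $\le1.6/(2L-1)$ |
| $L=4$; common $s$ | $p\equiv1$ | any $U\ge2$ | $\le1/4$ |

The second row uses the path counts of [1]. There $\omega_{kl}/s^2\to L_kL_l$, so

$$\eta\to\frac1{100}\sum_{i,j=1}^4\frac{ij}{i+j-1}=\frac{19}{84}.$$

For a broadside sector of half-width $\theta_0<\pi/2$, we have $p^*(t)=\sec(\theta_0t)/\theta_0$. With a common $L$, this gives

$$\eta=\frac{\int_0^1t^{2L-2}\sec(\theta_0t)\,dt}{\int_0^1\sec(\theta_0t)\,dt}.$$

At $\theta_0=\pi/3$, the secant is at most $2$ and the denominator is $(3/\pi)\ln(2+\sqrt3)>1.25$. This gives the third row.

As $\theta_0\to\pi/2$, the denominator diverges logarithmically and $\eta\to1$, because end-fire directions come to dominate the loss. Angles uniform on all of $[0^\circ,180^\circ]$, as in the simulations of [1], have unbounded $p$ and are not covered by our theorems.

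## 5. Conclusions

For lightly loaded arrays with many groups, a bounded direction density and random draws from the groups, we determined the best possible performance of the second stage of [1]. Sorting by one anchor path is asymptotically optimal. With $L$ equal-power paths per user and uniform directions, no clustering recovers more than $1/(2L-1)+o(1)$ of the rate loss of random allocation, while direct allocation recovers almost all of it. The exact constant remains open for fixed $U$, for $U$ proportional to $M$, and for unequal powers among the paths of one user.

## References

1. Dou, J.; Liu, X.; Qie, S.; Li, J.; Wang, C. Spectrum allocation and user scheduling based on combinatorial multi-armed bandit for 5G massive MIMO. *Sensors* **2023**, *23*, 7512.
2. Adhikary, A.; Nam, J.; Ahn, J.-Y.; Caire, G. Joint spatial division and multiplexing. arXiv:1209.1402.
3. Adhikary, A.; Caire, G. Joint spatial division and multiplexing: Opportunistic beamforming and user grouping. arXiv:1305.7252.
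4. Adhikary, A.; Al Safadi, E.; Samimi, M.K.; Wang, R.; Caire, G.; Rappaport, T.S.; Molisch, A.F. Joint spatial division and multiplexing for mm-wave channels. arXiv:1312.2045.
5. Maatouk, A.; Hajri, S.E.; Assaad, M.; Sari, H. On optimal scheduling for joint spatial division and multiplexing approach in FDD massive MIMO. arXiv:1801.10504.
6. Hajri, S.E.; Denis, J.; Assaad, M. Enhancing favorable propagation in cell-free massive MIMO through spatial user grouping. arXiv:1803.05198.
7. Li, S.; Smith, P.; Dmochowski, P.; Tataria, H.; Matthaiou, M.; Yin, J. Massive MIMO asymptotics for ray-based propagation channels. arXiv:2002.11806.
8. Broder, A.Z. On the resemblance and containment of documents. In *Compression and Complexity of Sequences*; IEEE, 1997; pp. 21–29.
9. Bavarian, M.; Ghazi, B.; Haramaty, E.; Kamath, P.; Rivest, R.L.; Sudan, M. Optimality of correlated sampling strategies. arXiv:1612.01041.
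10. Hartley, H.O.; David, H.A. Universal bounds for mean range and extreme observation. *Ann. Math. Stat.* **1954**, *25*, 85–99.
11. Tropp, J.A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **2012**, *12*, 389–434.
12. Donath, W.E.; Hoffman, A.J. Lower bounds for the partitioning of graphs. *IBM J. Res. Dev.* **1973**, *17*, 420–425.
13. Hajnal, A.; Szemerédi, E. Proof of a conjecture of P. Erdős. In *Combinatorial Theory and Its Applications II*; North-Holland, 1970; pp. 601–623.
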